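# Asymptotically optimal batch sojourn times for polling on a circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server travels in one direction over a circle and never idles. Batches of customers arrive according to a Poisson process, at independent locations with a general density. Batch sizes and service times have finite second moments. Engels, Adan, Boxma and Resing (2025) found the mean batch sojourn time under exhaustive and globally gated service. We bound it from below, in the limit of long cycles, over all policies that do not know service times in advance.

Suppose that the factorial moments of the batch size are at most those of a Poisson variable with the same mean, as holds for constant and shifted Poisson sizes. Then exhaustive service is asymptotically optimal as the travel time grows, at every stable load and for every location density. If the batch size is also unbounded, we find the exact heavy-traffic limit of the optimum for a fixed travel time. It lies strictly below the limits of both policies. Without the factorial moment condition, exhaustive service can lose a factor arbitrarily close to two for long travel times, and no more.

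## 1 Introduction

In a polling system, one server attends to customers at different places and loses time moving between them; see Borst and Boxma (2018) for a survey. An example is the milkrun system of warehouse logistics (Gong and de Koster, 2008). A picker walks a closed route, an order is a batch of customers, and the storage policy determines where these customers appear. A natural performance measure is the batch sojourn time, which runs from the arrival of an order until its last item is picked.

Polling on a circle goes back to Fuhrmann and Cooper (1985). For finitely many queues, van der Gaast et al. (2017) computed batch sojourn times and found that none of three standard disciplines is always best. Engels et al. (2023) treated the circle with uniform locations. Our starting point is Engels et al. (2025), who allow a general location density. They show that either exhaustive or globally gated service can be the better of the two, and observe numerically that the storage policy matters little. These papers evaluate given policies and leave open how much a better policy could gain.

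The closest optimality results concern individual customers. Levy et al. (1990) showed that exhaustive service minimises the workload. Hu et al. (2022) proved that it is asymptotically optimal in cyclic systems with large switch-over times, for separable convex costs of the queue lengths. Neither result covers the number of unfinished batches, which the queue lengths do not determine. A policy can exploit which customers belong together. It can also make its cycles uneven, and this can *shorten* the mean time needed to pass all locations of a batch.

We prove three results. Let $\alpha$ be the travel time of a cycle, $\rho$ the load and $K$ the batch size. Call $K$ *sub-Poisson* if it satisfies the factorial moment condition above. All numerical examples of Engels et al. (2025) do.

(i) For sub-Poisson $K$ and fixed $\rho<1$, exhaustive service is asymptotically optimal as $\alpha\to\infty$, even among policies that know all future arrivals (Theorem 8). In this limit, optimising storage and picking together saves less than a fraction $(1-\rho)^2/2$ relative to exhaustive service with uniform storage.

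(ii) For general $K$ we give a lower bound as $\alpha\to\infty$, and examples that approach it at every load (Theorems 1 and 9). In these examples, postponing rare large batches reduces the mean batch sojourn time by up to one half.

(iii) For unbounded sub-Poisson $K$ and fixed $\alpha$, the optimum is asymptotic to $\alpha\,\mathbb E[K/(K+1)]/(1-\rho)$ as $\rho\uparrow1$ (Theorem 10). Thus the variability term in the heavy-traffic limit for exhaustive service can be removed entirely, while the travel term cannot be reduced.

Like Hu et al. (2022), we pass to a fluid control problem. The main step is a global solution of that non-convex problem. It uses the squaring argument of Kingman (1962) and a count of upcrossings. Our upper bounds use the branching structure of Resing (1993) and the work decomposition of Boxma and Groenendijk (1987). Keeping the backlog in a few large jobs is an idea from size-based scheduling (Lin et al., 2011).

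Section 2 sets up the model. Section 3 proves the lower bound, and Section 4 introduces a family of rationing policies. Section 5 combines the two. Appendices A and B contain the fluid limit and the analysis of the rationing policies.

## 2 Model description

Batches arrive at a circle of circumference 1 according to a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of $K\ge1$, with probabilities $p_k$ and generating function $\tilde K$. Locations are i.i.d. with density $\pi$, and service times are i.i.d. copies of $B$. All these variables are independent, and $\mathbb E[K^2],\mathbb E[B^2]<\infty$. Let $Y$ be the total service time of a batch, and assume $0<\rho=\lambda\mathbb E[Y]<1$.

The system starts empty. Whenever the server is not serving, it moves clockwise at speed $1/\alpha$. Services are not interrupted. The mean cycle time of a stable system is $\bar C=\alpha/(1-\rho)$.

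A *policy* decides, each time the server meets a customer, whether to serve or to pass. It may randomise. It may use the epochs, sizes and locations of all past and future batches, but not the duration of a service that has yet to start. The exhaustive policy always serves. The globally gated policy serves the customers that were present at the start of the cycle.

Let $N(t)$ be the number of unfinished batches at time $t$, and put
$$
\bar S=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\mathbb E[N(u)]\,du,\qquad S^*=\inf_{\text{policies}}\bar S .
$$
For a regenerative policy, Little's law identifies $\bar S$ with the steady-state mean batch sojourn time.

**Definition 1.** The batch size is *sub-Poisson* if $\mathbb E[K(K-1)\cdots(K-i+1)]\le\mathbb E[K]^i$ for all $i\ge1$.

Constants are sub-Poisson. So is $1+\mathrm{Poisson}(\mu)$, whose $i$-th factorial moment is $\mu^i+i\mu^{i-1}\le(1+\mu)^i$.

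We unroll the circle, so that the *position* of the server is the total distance it has travelled. The *copies* of a location $x$ are the points of $x+\mathbb Z$. Extend $\pi$ periodically, let $\Pi(x)=\int_0^x\pi$, and define
$$
\gamma=\mathbb E\Big[\frac K{K+1}\Big],\qquad \theta=\gamma-\frac12,\qquad \sigma=\frac{\mathbb E[Y^2]}{\mathbb E[Y]},\qquad \nu(dx)=(1-\rho)\,dx+\rho\,d\Pi(x).
$$
For $s\le x\le s+1$, let $\kappa(s,x)=1-\tilde K(\Pi(x)-\Pi(s))$. This is the probability that the furthest customer of a batch, seen from $s$, lies beyond $x$. Put
$$
G(\rho,\pi)=\int_0^1\!\!\int_s^{s+1}\kappa(s,x)\,\nu(dx)\,\nu(ds)=\gamma-(1-\rho)^2\big[\gamma-G(0,\pi)\big]. \tag{1}
$$
The second equality holds because integrating $\kappa$ against $d\Pi$ over a cycle, in either variable, gives $\gamma$.

Theorem 9 of Engels et al. (2025) states for exhaustive service that
$$
\bar S_{\rm EX}=G(\rho,\pi)\,\bar C+\text{a finite term that does not depend on }\alpha. \tag{2}
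$$
Their Section 7 gives, for exhaustive and globally gated service,
$$
\lim_{\rho\uparrow1}(1-\rho)\bar S_{\rm EX}=(\alpha+\sigma)\gamma,\qquad
\lim_{\rho\uparrow1}(1-\rho)\bar S_{\rm GG}=\Big(\alpha+\frac\sigma2\Big)\Big(\gamma+\frac12\Big). \tag{3}
$$

In a *long-cycle limit*, $K$, $B$ and $\pi$ are fixed, while $(\lambda,\alpha)$ varies so that $\bar C\to\infty$ and the load converges to some $\rho\in(0,1]$. This covers both long travel times and heavy traffic.

## 3 Lower bound

This section proves the following result.

**Theorem 1.** *In every long-cycle limit,*
$$
\liminf S^*/\bar C\ \ge\ G(\rho,\pi)-\rho^2\theta. \tag{4}
$$
*If $K$ is sub-Poisson, then*
$$
\liminf S^*/\bar C\ \ge\ G(\rho,\pi). \tag{5}
$$

Section 3.1 introduces the fluid model. We then split the sojourn time into the time until the server has passed each customer once (Section 3.2) and the extra time caused by postponements (Section 3.3). Section 3.4 shows that, for sub-Poisson $K$, the second part outweighs any saving in the first.

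### 3.1 Fluid schedules

A batch is described by a record $(s,k,z_1,\dots,z_k)$. Here $s$ is the server's position when the batch arrives, and $z_j>s$ is the position at which customer $j$ is served. The time spent between positions $x$ and $y$ is $T(x,y)$, in units of the mean cycle time.

**Definition 2.** A *fluid schedule* with load $\rho$ consists of a random measure $\Gamma$ on records and a random measure $T$ on $\mathbb R$ with the following properties.

- **(F1)** Reducing all $z_j$ modulo 1 maps $\Gamma$ to $T(ds)\,p_k\,d\Pi(x_1)\cdots d\Pi(x_k)$.
- **(F2)** $dT=(1-\rho)\,dx+\rho\,m\,d\Pi$, where $m\ge0$ is defined by $\int\sum_j\delta_{z_j}\,d\Gamma=\mathbb E[K]\,m\,d\Pi$.
- **(F3)** The law of $(\Gamma,T)$ is invariant under integer shifts of the positions, and $\mathbb E[T(0,1)]=1$.

The density $m$ exists by (F1). Write $\mathbb E_0[f]=\mathbb E\int\mathbf 1\{0\le s<1\}f\,d\Gamma$ for the mean over a typical batch. The *cost* of the schedule is $J=\mathbb E_0[T(s,\max_jz_j)]$.

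**Proposition 2.** *If $\bar S/\bar C\to J^*<\infty$ for a sequence of policies in a long-cycle limit, then there is a fluid schedule with the limiting load and with cost $J\le J^*$.*

The proof is in Appendix A. From now on, fix a fluid schedule with $J<\infty$. Put
$$
\eta=\rho(m-1),\qquad c(x)=T(x-1,x)-1=\int_{x-1}^x\eta\,d\Pi .
$$
Thus $dT=d\nu+\eta\,d\Pi$, and $c$ is the deviation of the cycle time from its mean. For a function $f$ that shifts along with the schedule, write $\langle f\rangle=\mathbb E\int_0^1f\,d\Pi$ and $\|f\|^2=\langle f^2\rangle$.

Let $y_j$ be the first copy of the location of customer $j$ after $s$. By (F1), $\int\sum_j\delta_{y_j}\,d\Gamma=\mathbb E[K](1+c)\,d\Pi$. By (F3), selecting customers by $s\in[0,1)$, by $y_j\in[0,1)$ or by $z_j\in[0,1)$ gives the same expectations. Hence
$$
\mathbb E_0\Big[\sum_jf(z_j)\Big]=\mathbb E[K]\,\langle fm\rangle,\qquad
\mathbb E_0\Big[\sum_jf(y_j)\Big]=\mathbb E[K]\,\langle f(1+c)\rangle. \tag{6}
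$$

**Lemma 3.** *We have $\mathbb E[\eta(x)]=0$ for $\Pi$-almost every $x$, and $\|c\|\le\|\eta\|<\infty$.*

*Proof.* The first claim follows from (F1) and (6), with $f$ deterministic and periodic. Jensen's inequality gives $\|c\|\le\|\eta\|$.

Split $\mathbb E[K]\,m=\sum_kkp_km_k$ and $J=\sum_kp_kJ_k$ according to batch size. By (F1), $m_k(z)=\int_{s<z}g_k(s,z)\,T(ds)$, where $g_k\in[0,1]$ is the fraction of the customers arriving at position $s$, with location $z \bmod 1$, that is served at $z$. The integral $\int g_k(s,z)\,T(s,z)\,T(ds)$ is smallest when the most recent arrivals are served, and is therefore at least $m_k(z)^2/2$. No customer waits longer than its batch, so $\|m_k\|^2\le2J_k$. By Cauchy–Schwarz,
$$
\mathbb E[K]\,\|m\|\le\sum_kkp_k\sqrt{2J_k}\le\sqrt{2J\,\mathbb E[K^2]}<\infty. \qquad\square
$$

Since $\max_jy_j<s+1$, we have $J\ge J^{\rm pass}+J^{\rm post}$, where
$$
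J^{\rm pass}=\mathbb E_0\big[T(s,\max_jy_j)\big],\qquad J^{\rm post}=\mathbb E_0\big[T(s+1,\max_jz_j)\big],
$$
with the convention that $T(x,y)=0$ for $y\le x$.

### 3.2 Time until the first pass

**Lemma 4.** *We have $J^{\rm pass}\ge G(\rho,\pi)-\rho^2\theta$, and also*
$$
J^{\rm pass}\ \ge\ G(\rho,\pi)+\tfrac12\|c\|^2+\theta\langle\eta c\rangle-\tfrac\theta2\|\eta\|^2. \tag{7}
$$

*Proof.* By (F1), $J^{\rm pass}=\mathbb E\int_0^1\int_s^{s+1}\kappa(s,x)\,T(dx)\,T(ds)$. Substitute $dT=d\nu+\eta\,d\Pi$. The terms linear in $\eta$ vanish by Lemma 3. Define $\hat\eta$ almost everywhere by $\hat\eta(\Pi(x))=\eta(x)$, and let $\varphi(a)=\mathbb E\int_0^1\hat\eta(v)\hat\eta(v+a)\,dv$. Then
$$
J^{\rm pass}=G(\rho,\pi)+\int_0^1\big(1-\tilde K(a)\big)\varphi(a)\,da .
$$
Shift invariance gives
$$
\int_0^1\varphi(a)\,da=\langle\eta c\rangle,\qquad \int_0^1(1-a)\varphi(a)\,da=\tfrac12\|c\|^2,\qquad |\varphi|\le\|\eta\|^2 .
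$$
Moreover, $\varphi\ge-\rho^2$ because $m\ge0$ and $\langle m\rangle=1$.

Write $1-\tilde K(a)=(1-a)+h(a)$. The function $h(a)=a-\tilde K(a)$ is concave and non-negative, with integral $\theta$. The first bound follows at once. For (7), write $h=\theta+(h-\theta)$. It then suffices to show that $\int_0^1|h-\theta|\le\theta/2$.

Assume $\theta>0$, and let $g(v)$ be the length of $\{h>v\}$. This function is concave on $[0,\max h)$, with $g(0)=1$. Half of $\int|h-\theta|$ equals both $\int_0^\theta(1-g)$ and $\int_\theta^{\max h}g$. The line through $(0,1)$ and $(\theta,g(\theta))$ lies below $g$ on the first range and above $g$ on the second. So the first integral is at most $\theta/4$ if $g(\theta)\ge\frac12$, and the second is at most $\theta/4$ otherwise. $\square$

### 3.3 Cost of postponement

Assume now that $K$ is sub-Poisson and $\theta>0$. Put
$$
\varepsilon=\frac{\theta}{\mathbb E[K]},\qquad \beta=\frac{\varepsilon}{1-\theta}.
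$$
Pay each batch the reward $\varepsilon\sum_j[\eta(z_j)-\eta(y_j)]$ for its postponements. By (6), the mean reward is
$$
\theta\big\langle\eta\,(m-1-c)\big\rangle=\frac\theta\rho\|\eta\|^2-\theta\langle\eta c\rangle\ \ge\ \theta\|\eta\|^2-\theta\langle\eta c\rangle. \tag{8}
$$
If $J^{\rm post}$ were at least this large, (7) would give (5) with room to spare. We therefore bound how far the reward of a batch can exceed its extra delay.

Fix a realisation of the schedule, an integer $n\ge2$ and a batch with distinct locations.

**Definition 3.** A *plan from* $x\in[1,n]$ selects some customers of the batch. For each selected $j$, it selects two copies $y_j'<z_j'$ of its location in $(x-1,n]$. Its value is
$$
\varepsilon\sum_{j\text{ selected}}\big[\eta(z_j')-\eta(y_j')\big]-T\big(x,\max_jz_j'\big).
$$
The empty plan has value 0. Let $Q(x)$ be the largest value of a plan from $x$.

Let $q_k(x)$ be the mean of $Q(x)$ over $k$ independent locations, with the schedule held fixed. Put $q=\sum_kp_kq_k$.

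**Lemma 5.** *We have $q(n)=0$ and $-\theta\,dT\le dq\le dT$ on $[1,n]$. Moreover,*
$$
\int_1^nq\,dT\ \le\ \beta\theta\int_0^n\eta^2\,d\Pi. \tag{9}
$$

*Proof.* We bound the jumps of $Q$, sum their contributions, and then average over the locations.

**Part (i): the jumps.** Only the empty plan is available from $n$, so $Q(n)=0$. Between copies of the locations, the set of plans is constant and $Q(x)=(\text{constant}+T(1,x))^+$. At a copy $y$ of the location of customer $j$, the plans with $y_j'=y-1$ cease to be available, and $Q$ may jump down. Since $T$ has no atoms, integrating $d(Q^2)$ gives
$$
2\int_1^nQ\,dT\ \le\ \sum_y\big[Q(y-)^2-Q(y)^2\big]. \tag{10}
$$

Suppose that $Q(y-)>Q(y)$. An optimal plan at $y-$ then has $y_j'=y-1$ and $z_j'=z$ for some $z\ge y$. Put
$$
\eta_0=\eta(y-1),\qquad \eta_1=\min\{\eta(y),\eta(y+1),\dots,\eta(z)\},\qquad \eta_2=\eta(z),
$$
and write $Q(y-)=P+\varepsilon(\eta_2-\eta_0)$.

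Deleting $j$ from the plan shows that $P\le Q^{-j}(y)$, where $Q^{-j}$ refers to the batch without customer $j$. Moving $y_j'$ to a copy that attains $\eta_1$, or deleting $j$ if $\eta_1=\eta_2$, shows that $Q(y)\ge(P+\varepsilon(\eta_2-\eta_1))^+$. Since $\eta_1-\eta_0\le\eta(y)-\eta(y-1)\le\rho m(y)$, we obtain
$$
0<Q(y-)-Q(y)\le\varepsilon(\eta_1-\eta_0)\le\varepsilon\rho\,m(y). \tag{11}
$$
Similarly,
$$
Q(y-)^2-Q(y)^2\le2\varepsilon\int_{\eta_0}^{\eta_1}\big(P+\varepsilon(\eta_2-v)\big)^+dv\le2\varepsilon\rho\,m(y)\,Q^{-j}(y)+2\varepsilon^2|A_y|, \tag{12}
$$
where $|A_y|$ is the area of
$$
A_y=\{(v,w):\ \eta_0<v<\eta_1,\ v<w<\eta_2\}.
$$
If there is no jump at $y$, let $A_y$ be empty.

**Part (ii): upcrossings.** Fix one customer. We claim that
$$
\sum_y|A_y|\le\sum_x\eta(x)^2, \tag{13}
$$
where $y$ runs over the copies of its location in $(1,n]$ and $x$ over those in $(0,n]$.

If $(v,w)\in A_y$, then $\eta(y-1)<v$, the values $\eta(y),\dots,\eta(z)$ all exceed $v$, and $\eta(z)>w$. For fixed $(v,w)$, the blocks $\{y-1,\dots,z\}$ of different $y$ are therefore disjoint. So the number of such $y$ is at most $\#\{x:\eta(x)>w\}$, and also at most $\#\{x:\eta(x)<v\}$.

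Use the first bound when $v+w>0$ and the second when $v+w<0$, and integrate over $v<w$. A copy with $\eta(x)>0$ contributes the area of $\{v<w<\eta(x),\ v+w>0\}$, which is $\eta(x)^2$. The case $\eta(x)<0$ is symmetric. This proves (13).

**Part (iii): averaging.** Recall that $\rho m\,d\Pi\le dT$ and $\varepsilon\mathbb E[K]=\theta$. Between jumps we have $0\le dQ\le dT$. Averaging (11) over the batch therefore gives $-\theta\,dT\le dq\le dT$.

Let $I_k=\int_1^nq_k\,dT$ and $H=\int_0^n\eta^2\,d\Pi$. The function $Q^{-j}$ does not depend on the location of $j$. Hence (10), (12) and (13) give
$$
I_k\le k\varepsilon I_{k-1}+k\varepsilon^2H,\qquad I_0=0 .
$$
It follows that $I_k\le\varepsilon H\sum_{i\ge1}k(k-1)\cdots(k-i+1)\,\varepsilon^i$. By Definition 1,
$$
\sum_kp_kI_k\le\varepsilon H\sum_{i\ge1}\theta^i=\beta\theta H. \qquad\square
$$

As $n\to\infty$, $q$ increases to a function $q^\infty$. The actual postponements of a batch form a plan from $s+1$ once $n$ is large enough. By (F1) and (8),
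$$
J^{\rm post}\ge\theta\|\eta\|^2-\theta\langle\eta c\rangle-\Lambda,\qquad\text{where}\quad \Lambda=\mathbb E\int_0^1q^\infty(s+1)\,T(ds). \tag{14}
$$
In $\Lambda$, the function $q$ is weighted by the time spent one cycle earlier than in (9). The next lemma accounts for this shift.

**Lemma 6.** $\Lambda\le\frac12\|c\|^2+\frac\theta2\|\eta\|^2$.

*Proof.* The functions $c$ and $q$ are absolutely continuous, and $dc(x)=[\eta(x)-\eta(x-1)]\,d\Pi(x)$. For horizon $n$ we have
$$
\int_0^{n-1}q(s+1)\,T(ds)=\int_1^nq\,dT-\int_1^nq\,dc. \tag{15}
$$
For $\tau>0$, define $\Phi(c,q)=\int_0^c(q-|v|/\tau)^+dv$. It satisfies
$$
\partial_c\Phi=q-\min(q,|c|/\tau),\qquad |\partial_q\Phi|\le\tau q,\qquad |\Phi|\le\tau q^2/2 .
$$
The chain rule and $q(n)=0$ give
$$
-\int_1^nq\,dc\ \le\ \tau\Big[\tfrac12q(1)^2+\int_1^nq\,|dq|\Big]+\frac1\tau\int_1^n|c|\,(dc)^-.
$$
Since $\int_1^nq\,dq=-\frac12q(1)^2$, the bracket equals $2\int_1^nq\,(dq)^-$. By Lemma 5, this is at most $2\theta\int_1^nq\,dT$.

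Shift invariance gives $\mathbb E\int_0^1|c|\,dc=0$, because $|c|\,dc=\frac12d(c|c|)$. Therefore
$$
\mathbb E\int_0^1|c|\,(dc)^-=\tfrac12\,\mathbb E\int_0^1|c|\,|dc|\le\|c\|\,\|\eta\|.
$$

Take expectations in (15), divide by $n$ and let $n\to\infty$. The left side tends to $\Lambda$, by shift invariance and monotone convergence. Using (9) and taking $\tau=2/\sqrt\theta$, we find
$$
\Lambda\le(1+4\sqrt\theta)\beta\theta\|\eta\|^2+\tfrac12\sqrt\theta\,\|c\|\,\|\eta\|\le\tfrac12\|c\|^2+\Big(\beta+4\beta\sqrt\theta+\tfrac18\Big)\theta\|\eta\|^2 .
$$

It remains to bound the constant. By Jensen's inequality, $\frac12-\theta=\mathbb E[1/(K+1)]\ge1/(\mathbb E[K]+1)$. Thus $\mathbb E[K]\ge(1+2\theta)/(1-2\theta)$, and
$$
\beta\le\frac{\theta(1-2\theta)}{1+\theta(1-2\theta)}\le\frac19,\qquad \beta\theta\le\theta^2(1-2\theta)\le\frac1{27}.
$$
Hence $\beta+4\beta\sqrt\theta+\frac18\le\frac19+\frac4{\sqrt{243}}+\frac18<0.493$. $\square$

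### 3.4 Proof of Theorem 1

By Proposition 2, it suffices to bound the cost of a fluid schedule with $J<\infty$. The first part of Lemma 4 gives (4), and also (5) when $\theta=0$. If $K$ is sub-Poisson and $\theta>0$, adding (7) and (14) gives
$$
J\ \ge\ G(\rho,\pi)+\tfrac12\|c\|^2+\tfrac\theta2\|\eta\|^2-\Lambda .
$$
By Lemma 6, this is at least $G(\rho,\pi)$. $\square$

## 4 Rationing large batches

We now describe policies that use large batches to regulate the progress of the server. Fix $\delta\in(0,1)$ and integers $\ell\ge1$ and $M$, with $p=\mathbb P(K>M)\in(0,1)$. A batch is *small* if $K\le M$ and *large* otherwise. Let $\lambda_1,\rho_1$ be the arrival rate and load of the small batches, and $\lambda_2,\rho_2$ those of the large ones.

**Definition 4.** The *rationing policy* serves small batches exhaustively. It groups the cycles into rounds of $\ell$ cycles. At the start of a round, it releases the oldest
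$$
n_0=\lceil(1+\delta)\lambda_2\ell\bar C\rceil
$$
waiting large batches, or all of them if fewer are waiting.

- If $\ell=1$, the released customers are served in that cycle.
- If $\ell\ge2$, the circle is cut into $\ell-1$ consecutive zones of equal probability, starting at 0. Released customers in zone $j$ are served in cycle $j$ of the round. None are served in cycle $\ell$.

With $\ell=1$, the quota prevents a backlog from lengthening the cycles. With $\ell\ge2$, the released work is done in stretches that lie a full cycle apart, so a small batch meets at most one stretch. Put
$$
b_1=1,\quad G_1=G(\rho,\pi),\qquad
b_\ell=\frac\ell{\ell-1},\quad G_\ell=G(\rho,\pi)-\rho_2^2\Big(\theta-\frac1{2(\ell-1)}\Big)\quad(\ell\ge2).
$$

**Proposition 7.** *Let $\zeta=\lambda\mathbb E[Y^2]+(1-\rho_1)^2/\lambda_2$. In a long-cycle limit with $M$, $\ell$ and $\delta$ fixed, the rationing policy satisfies*
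$$
\frac{\bar S}{\bar C}\le(1+\delta)^2b_\ell^2\,G_\ell+\frac{p\,\ell}{\rho_2\,\delta}\Big(20+\frac{4\zeta}\alpha\Big)+o(1). \tag{16}
$$

The two terms come from the small and the large batches, respectively. The proof is in Appendix B.

## 5 Limiting behaviour

We combine the bounds, first for long travel times at a fixed load and then in heavy traffic.

### 5.1 Long travel times

**Theorem 8.** *Let $K$ be sub-Poisson and fix $\rho\in(0,1)$. For every $\pi$,*
$$
\lim_{\alpha\to\infty}\frac{S^*}{\bar C}=\lim_{\alpha\to\infty}\frac{\bar S_{\rm EX}}{\bar C}=G(\rho,\pi).
$$

*Proof.* Combine (5) and (2). $\square$

This also determines what storage and picking can achieve together.

**Corollary 1.** *Under the assumptions of Theorem 8,*
$$
\inf_\pi\ \lim_{\alpha\to\infty}S^*/\bar C=\gamma-(1-\rho)^2\theta .
$$
*Exhaustive service with uniform $\pi$ has the limit $\gamma$.*

*Proof.* The number $G(0,\pi)$ is the mean clockwise distance from a uniform point to the furthest customer of a batch. It is at least $\frac12$, the mean distance to a single customer. It tends to $\frac12$ when $\pi$ concentrates on a shrinking arc, and it equals $\gamma$ for uniform $\pi$. Now use (1). $\square$

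The relative saving is $(1-\rho)^2\theta/\gamma<(1-\rho)^2/2$. The next result shows that some condition on $K$ is needed in Theorem 8, and that (4) is sharp at every load.

**Theorem 9.** *Fix $k\ge2$, $\rho\in(0,1)$, $B$ and $\pi$. Let $K=k$ with probability $1-p$ and $K=\lceil p^{-2}\rceil$ with probability $p$, and choose $\lambda$ so that the load is $\rho$. For every $\xi>0$ and all sufficiently small $p$,*
$$
\limsup_{\alpha\to\infty}S^*/\bar C\le G(\rho,\pi)-\rho^2\theta+\xi .
$$
*Here $\theta\to(k-1)/(2k+2)>0$ as $p\downarrow0$.*

*Proof.* Apply Proposition 7 with $M=k$. The term $\zeta/\alpha$ vanishes as $\alpha\to\infty$. As $p\downarrow0$, the large batches carry almost all work, so $\rho_2\to\rho$ and $p/\rho_2\to0$. Choose $\ell$ large and $\delta$ small, and then $p$ small. $\square$

**Remark 1.** By (1), $G(\rho,\pi)-\rho^2\theta\ge\gamma-[(1-\rho)^2+\rho^2]\theta\ge\frac12$, while $G(\rho,\pi)\le1$. So for any $K$, exhaustive service loses at most a factor two as $\alpha\to\infty$. For uniform $\pi$ and large $k$, the loss in Theorem 9 approaches $2/(2-\rho^2)$. This tends to two as $\rho\uparrow1$.

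### 5.2 Heavy traffic

Now let $\lambda\uparrow1/\mathbb E[Y]$, with $\alpha>0$ fixed.

**Theorem 10.** *Let $K$ be sub-Poisson and unbounded. For every $\pi$,*
$$
\lim_{\rho\uparrow1}(1-\rho)S^*=\alpha\,\mathbb E\Big[\frac K{K+1}\Big].
$$

*Proof.* Since $G(1,\pi)=\gamma$, the lower bound is (5). For the upper bound, apply Proposition 7 with $\ell=1$. As $\rho\uparrow1$ we have $1-\rho_1-\rho_2\to0$. Also $\rho_2^2/\lambda_2\le\lambda\mathbb E[Y^2]\le\sigma$, so $\limsup\zeta\le2\sigma$. Finally, $\rho_2\ge\rho pM/\mathbb E[K]$. Hence
$$
\limsup_{\rho\uparrow1}\frac{S^*}{\bar C}\le(1+\delta)^2\gamma+\frac{\mathbb E[K]}{M\delta}\Big(20+\frac{8\sigma}\alpha\Big).
$$
Because $K$ is unbounded, we can let $M\to\infty$ and then $\delta\downarrow0$. $\square$

**Remark 2.** Under these assumptions, (3) shows that exhaustive service exceeds the heavy-traffic optimum by exactly the factor $1+\sigma/\alpha$. For globally gated service the factor is $(1+\sigma/(2\alpha))(1+1/(2\gamma))$. Both are unbounded as $\sigma/\alpha$ grows.

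### 5.3 Warehouse application

The warehouse of Engels et al. (2025) has $\alpha=600$ seconds, exponential picking times with mean 5 seconds, and shifted Poisson order sizes. Both Theorem 8 and Theorem 10 apply to these order sizes.

For mean order size 15 we have $\sigma=254/3$ seconds. In the heavy-traffic limit, the best possible saving over exhaustive service is $\sigma/(\alpha+\sigma)\approx12.4\%$, whatever the storage density. For mean order size 3 we have $\sigma=70/3$ seconds, and the saving is about $3.7\%$. In the limit of long travel times at load 0.8, no choice of storage density and policy saves as much as $2\%$ over exhaustive service with uniform storage.

## 6 Conclusion

We have determined how far the mean batch sojourn times of Engels et al. (2025) can be reduced in two limits. For sub-Poisson batch sizes, the travel term of exhaustive service is a lower bound for every policy. Exhaustive service attains it for long travel times. Rationing approaches it in heavy traffic when the batch size is unbounded. Highly variable batch sizes permit a further reduction, by up to a factor two.

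The results are asymptotic and give no rate of convergence. For bounded batch sizes we have a heavy-traffic lower bound, but not the exact optimum. We also do not know the weakest condition on $K$ for Theorem 8; geometric sizes, for instance, are not covered. Dependent locations, advance knowledge of service times and servers that can wait or turn back lie outside the present analysis.

## A Proof of Proposition 2

We view the $i$-th system from a random time, pass to the limit, and then move the origin to the start of a typical cycle. The index $i$ is suppressed in $\lambda$, $\alpha$ and $\bar C$.

**Part (i): the horizon.** Let $X(t)$ be the position of the server and $V(t)$ the workload. Since $\bar S<\infty$, the mean $\mathbb E[N(t)]$ is bounded along some sequence $t\to\infty$. For every $y>0$,
$$
\mathbb E[V(t)]\le y\,\mathbb E[N(t)]+\lambda t\,\mathbb E[Y;Y>y].
$$
So $\mathbb E[V(t)]/t\to0$ along that sequence. The server never idles, hence $\alpha\mathbb E[X(t)]=(1-\lambda\mathbb E[Y])t+\mathbb E[V(t)]$. We can therefore choose $t_i$ with $t_i/\bar C\to\infty$ and
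$$
\mathbb E[X(t_i)]=(1+o(1))\frac{t_i}{\bar C},\qquad \int_0^{t_i}\mathbb E[N(t)]\,dt\le(J^*+o(1))\,\lambda t_i\bar C. \tag{17}
$$

**Part (ii): compactness.** Let $U$ be uniform on $[0,t_i]$ and independent of the system. Keep $X$ constant outside $[0,t_i]$, and set $X_i(u)=X(U+\bar Cu)-\lfloor X(U)\rfloor$.

For each batch completed by $t_i$, record its size $k$, its rescaled arrival time $u_0$ and the rescaled starting times $u_1,\dots,u_k$ of its services. Record also $s=X_i(u_0)$ and $z_j=X_i(u_j)$. Let $\Gamma_i$ give mass $1/(\lambda\bar C)$ to each record. Averaging over $U$ and using (17), we find for $a<b$ that
$$
\begin{aligned}
\limsup_i\,\mathbb E[X_i(b)-X_i(a)]&\le b-a,\\
\limsup_i\,\mathbb E\int_{\{a\le u_0\le b\}}\big(\max_ju_j-u_0\big)\,d\Gamma_i&\le J^*(b-a).
\end{aligned} \tag{18}
$$

Call a batch arriving by $t_i$ *late* if it stays longer than $L\bar C$ or is unfinished at $t_i$. By (17), the expected number of late batches is at most $(J^*/L+o(1))\lambda t_i$. By Cauchy–Schwarz, they contain on average at most $\lambda t_i\sqrt{\mathbb E[K^2](J^*/L+o(1))}$ customers. After averaging over $U$, their share of the arrivals and service starts in $[a,b]$ thus vanishes as $i\to\infty$ and then $L\to\infty$. The same holds for batches of size greater than $L$.

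By the theorems of Helly and Prokhorov, a subsequence of $(X_i,\Gamma_i)$ converges in distribution to a pair $(X,\Gamma)$. Monotone paths converge at continuity points, and measures converge vaguely. The previous paragraph and (18) show that no mass of arrivals or service starts in a bounded time interval is lost.

A fixed shift of rescaled time changes the law of $U$ by $o(1)$ in total variation. The limit is therefore stationary in time, up to an integer shift of all positions. By Fatou's lemma, it inherits the bounds (18).

**Part (iii): the fluid equations.** Since $\lambda\bar C\to\infty$, the law of large numbers applies to the arrivals. Under $\Gamma$, the arrival time, size and locations therefore have the measure $du_0\,p_k\,d\Pi(x_1)\cdots d\Pi(x_k)$.

The policy does not know service times in advance. Hence the services that start after any given time, listed in order, have i.i.d. durations. The service in progress at a fixed rescaled time is negligible: for each $a>0$, services longer than $a\bar C$ fill a vanishing expected fraction of $[0,t_i]$. Dividing time into travel and service and applying the law of large numbers gives
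$$
du=(1-\rho)\,dX(u)+\frac\rho{\mathbb E[K]}\int\sum_{j\ge1}\delta_{u_j}(du)\,d\Gamma. \tag{19}
$$

Since $\rho>0$, all recorded times have absolutely continuous marginals. They avoid the countably many jumps of $X$, so $s=X(u_0)$ and $z_j=X(u_j)$ for almost every record. Locations have no atoms, so the right side of (19) would vanish on any interval where $X$ is constant. Thus $X$ is strictly increasing. Having stationary increments, it is unbounded in both directions.

Let $T$ be the image of Lebesgue measure under $X$. Then $u_j-u_0=T(s,z_j)$, and (F1) holds. In particular, $z_j>s$ almost everywhere. If $\rho<1$, then $X$ is continuous by (19), and the image of $dX$ is Lebesgue measure. If $\rho=1$, the term with $dX$ is absent. In both cases, the image of (19) under $X$ is (F2).

**Part (iv): a typical cycle.** The times $X^{-1}(n)$, $n\in\mathbb Z$, counted with multiplicity, form a stationary point process. Its rate is $v=\mathbb E[X(1)-X(0)]\in(0,1]$. Pass to its Palm distribution, shifting the selected integer to position 0, and discard the recorded times.

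The resulting law is invariant under integer shifts. By the Palm inversion formula, a mean per cycle equals the corresponding mean per unit time divided by $v$ (Baccelli and Brémaud, 2003, Chapter 1). So $\mathbb E[T(0,1)]=1/v$, and the cost per cycle is at most $J^*/v$.

If $\rho<1$, taking means in (F2) gives $1/v=1-\rho+\rho/v$, so $v=1$. If $\rho=1$, multiply $\Gamma$ and $T$ by $v$. This preserves (F1) and (F2), gives (F3), and leaves a cost of at most $vJ^*\le J^*$. $\square$

## B Proof of Proposition 7

Put $C'=n_0/(\lambda_2\ell)$. Then $C'/\bar C\to1+\delta$, and eventually $(1+\delta)\bar C\le C'\le2\bar C$. In this appendix, $T$ denotes unscaled time as a measure on positions.

**Part (i): a saturated system.** Consider the system in which exactly $n_0$ large batches are released in every round. The rationing policy does not inspect a large batch before releasing it. We may therefore give each round a list of $n_0$ independent large batches, of which the real system uses an initial part.

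Attach to each service and each stretch of travel its own Poisson stream of small batches. Every service of the real system then also occurs, at the same position, in the saturated system. Round lengths and the total sojourn time of small batches are thus bounded by their saturated values.

Let $b(x)=\ell$ on the stretches where released customers are served, and $b(x)=0$ elsewhere. Then $\int_{x-1}^xb\,d\Pi\le b_\ell$. In the saturated system, for $x\ge0$,
$$
\mathbb E[T(dx)]=\alpha\,dx+\big(\rho_2C'b(x)+\rho_1\mathbb E[T(x-1,x)]\big)\,d\Pi(x).
$$
Integrate over a cycle, take the supremum over a bounded range of $x$, and use $\alpha\le(1-\rho)C'$. This gives $\mathbb E[T(x-1,x)]\le b_\ell C'$. Consequently,
$$
\mathbb E[T]\le b_\ell C'\nu_b,\qquad\text{where}\quad d\nu_b=d\nu+\rho_2(b-1)\,d\Pi. \tag{20}
$$
In particular, the length $R_r$ of round $r$ satisfies $\mathbb E[R_r]\le2\ell C'$ in both systems.

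**Part (ii): small batches.** Each released batch, and each small batch that arrives during travel, starts a *family*. This consists of the batch and all small batches descending from its services. Families evolve independently. The work of a family is a busy period of an M/G/1 queue with load $\rho_1$, started by one batch. Its second moment stays bounded, since $1-\rho_1\ge\rho_2$ stays away from zero. On average $O(\bar C)$ families start per round.

Take a small batch that arrives at position $s$, with its furthest customer at $y$. Its sojourn time is at most the work of its own family plus $T([s,y])$, computed without that family. The probability that $y\ge x$ is at most $\kappa(s,x)$, because conditioning on $K\le M$ makes $K$ stochastically smaller. By the Mecke formula for Poisson processes, the expected total sojourn time of the small batches arriving in the first $r$ rounds is at most
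$$
\lambda\,\mathbb E\int_{[0,r\ell)}\int_{[s,s+1)}\kappa(s,x)\,T(dx)\,T(ds)+O(r\bar C).
$$
Pairs of services in the same family contribute $O(r\bar C)$. By independence, all other pairs contribute at most the same integral with $\mathbb E[T]$ in place of $T$.

The function $b-1$ sums to zero over any $\ell$ consecutive copies of a location. Therefore
$$
\frac1\ell\int_0^\ell\!\!\int_s^{s+1}\kappa\,d\nu_b\,d\nu_b
=G(\rho,\pi)+\rho_2^2\Big(\frac1\ell\int_0^\ell\!\!\int_s^{s+1}\kappa\,b(s)b(x)\,d\Pi(x)\,d\Pi(s)-\gamma\Big).
$$
For $\ell=1$ the bracket is zero. For $\ell\ge2$, only pairs within the same stretch contribute. There are $\ell-1$ stretches per round, each of mass $b_\ell$ under $b\,d\Pi$. The bracket is then at most $b_\ell/2-\gamma$. In both cases the right side is at most $G_\ell$.

By (20), the expected total sojourn time of small batches per round is at most
$$
\lambda\ell\,(b_\ell C')^2G_\ell+O(\bar C). \tag{21}
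$$

**Part (iii): the backlog.** Return to the real system. At the start of round $r$, before the release, let $W_r$ be the number of waiting large batches and $V_r^{(1)}$ the work of the small batches. Put
$$
Z_r=V_r^{(1)}+wW_r,\qquad w=(1-\rho_1)/\lambda_2 .
$$
Balancing work over the round gives
$$
Z_{r+1}-Z_r=d_r+\Delta_r,\qquad d_r=\ell\alpha-(1-\rho)\min(W_r,n_0)/\lambda_2 .
$$
Here $\Delta_r$ is the sum of three orthogonal martingale differences:

- the arriving small work minus $\rho_1R_r$;
- $w$ times the difference between the number of arriving large batches and $\lambda_2R_r$;
- the released work minus its conditional mean $\min(W_r,n_0)\rho_2/\lambda_2$.

Wald's second identity and $\mathbb E[R_r]\le2\ell C'$ give $\mathbb E[\Delta_r^2]\le2\zeta\ell C'$.

We have $|d_r|\le\ell\alpha$, and $d_r\le-\delta\ell\alpha$ when $W_r\ge n_0$. Since $V_r^{(1)}\le R_r$ and $wn_0\le\ell C'$, we also have $\mathbb E[Z_r;W_r<n_0]\le3\ell C'$. Hence
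$$
\mathbb E[Z_{r+1}^2]-\mathbb E[Z_r^2]\le-2\delta\ell\alpha\,\mathbb E[Z_r]+(13\ell\alpha+2\zeta)\,\ell C'.
$$
Summing over the rounds gives
$$
\bar Z:=\limsup_{r\to\infty}\frac1r\sum_{i\le r}\mathbb E[Z_i]\le\frac{\ell C'}\delta\Big(\frac{13}2+\frac\zeta\alpha\Big). \tag{22}
$$

By (22), a positive expected fraction of the rounds start with $Z_r$ below some fixed level. From such a state, with probability bounded away from zero, nothing arrives until a round starts with an empty system. This takes a bounded number of rounds. Empty starts therefore have positive frequency. As $\mathbb E[R_r]$ is bounded, the system is regenerative with a finite mean regeneration time.

The server then works a fraction $\rho$ of the time, so the long-run mean round length is $\ell\bar C$. Dividing (21) by $\lambda\ell\bar C^2$ gives the first term of (16).

**Part (iv): large batches.** The total workload satisfies
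$$
0\le\mathbb E[V(t)^2]=\int_0^t\Big(\lambda\mathbb E[Y^2]-2(1-\rho)\mathbb E[V(u)]+2\,\mathbb E[V(u);\text{travelling at }u]\Big)\,du .
$$
Each round contains travel time $\ell\alpha$. The mean workload at the start of round $r$ is at most $\mathbb E[Z_r]$, because $w\ge\rho_2/\lambda_2$. The mean work arriving during the round is at most $2\ell C'$. The long-run mean workload therefore satisfies
$$
\bar V\le\frac{\lambda\mathbb E[Y^2]}{2(1-\rho)}+\bar Z+2\ell C'\le\frac{\ell C'}\delta\Big(9+\frac{2\zeta}\alpha\Big).
$$

The work of an unreleased large batch has mean $\rho_2/\lambda_2$ and is independent of the number waiting. The mean number of unreleased batches is thus at most $\lambda_2\bar V/\rho_2$. At most $n_0=\lambda_2\ell C'$ released batches are unfinished at any time. Large batches therefore contribute at most
$$
p\Big(\frac{\bar V}{\rho_2}+\ell C'\Big)\le\frac{p\,\ell C'}{\rho_2\,\delta}\Big(10+\frac{2\zeta}\alpha\Big)
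$$
to $\bar S$. Since $C'\le2\bar C$, this gives the second term of (16). $\square$
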